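\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}
\title{What Decentralized Federated Learning with Model Caching Converges To}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Cached Decentralized Federated Learning (Cached-DFL), $N$ mobile agents relay one another's models, keep the $C$ freshest, and average them. We determine what this algorithm learns. Under stationary ergodic mobility it optimizes a reweighted loss $\sum_i\pi_iF_i$. Under Poisson contacts, $\pi$ is the stationary law of a Markov chain defined by first-passage percolation. The weights can be very uneven although all contacts are symmetric. On networks with comparable contact rates, their worst-case ratio is $\exp\Theta((N/C)\ln^2C)$, and training can take that long. On a long road with i.i.d.\ contact rates, even nearly constant ones, every $C\ge3$ concentrates the weight at a single random location. In a smoothly varying city, an agent's weight is proportional to its contact rate raised to an explicit power $\gamma_C=\ln C+O(1)$, so large caches amplify the bias. Finally, we give a cache rule that uses the same storage, is exactly unbiased on every Poisson network, and mixes in the broadcast time.
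\end{abstract}

\section{Introduction}

\subsection{Model Caching on Mobile Agents}
In decentralized federated learning, agents train a common model by exchanging parameters with their neighbors. Vehicles and other mobile agents may have few neighbors at any moment. Wang, Xiong, Cao, Li and Liu~\cite{source} proposed Cached-DFL for this setting. Agents carry copies of other agents' models, pass them on at each encounter, and periodically average what they carry. Storage is limited, so the basic rule, called LRU, keeps only the freshest copies.

The cache is meant to spread models quickly and evenly. When all vehicles follow the same mobility pattern, the experiments in~\cite{source} show large gains. When vehicles are tied to home areas, the gain of LRU disappears by the end of training. The authors recover it with a cache that knows the groups in advance, and leave open how caching should adapt to other mobility patterns.

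\subsection{Freshness as a Source of Bias}
The usual concern about cached models is that they are stale. We study a second effect. Models in a busy region are copied quickly and displace models from quiet regions. Influence therefore flows unequally even across a symmetric contact. A small learning rate removes the error caused by staleness, but this imbalance remains, because it changes the objective.

We ask which objective is optimized, how far it can be from the intended one, and how a bounded cache can avoid the problem. Our contributions are as follows.
\begin{enumerate}
\item We prove convergence to stationary points of a reweighted loss, without convexity, and identify the weights exactly for Poisson contacts (Theorems~\ref{t:general} and~\ref{t:lru}).
\item We determine the worst-case bias up to a constant in the exponent, for all cache sizes from $3$ to a constant fraction of $N$. We also show that caching can turn polynomial mixing time into exponential training time (Theorem~\ref{t:worst}).
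\item We show that strong bias arises without an adversary: on random roads, in smooth cities and under grouped mobility (Theorems~\ref{t:road} and~\ref{t:city}).
\item We give an exactly unbiased cache rule that needs no group information (Theorem~\ref{t:lottery}).
\end{enumerate}

\begin{table}[h]
\centering
\caption{Main notation.}
\begin{tabular}{|c|l|}\hline
$N,\ C$ & Number of agents; cache size, counting the agent's own model\\\hline
$T,\ h$ & Number of epochs; length of an epoch\\\hline
$K,\ \eta,\ \rho$ & Local steps; learning rate; proximal coefficient\\\hline
$x_i(t),\ \tilde x_i(t)$ & Model of agent $i$ before and after its local steps in epoch $t$\\\hline
$\lambda_{ij}$ & Contact rate of agents $i$ and $j$\\\hline
$\pi_i$ & Weight of agent $i$ in the objective that is actually optimized\\\hline
\end{tabular}
\end{table}

\section{Background}

\subsection{Intended and Reweighted Objectives}
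Agent $i$ has loss $F_i(x)=\E_{z\sim\mathcal D^i}f(x;z)$. For a probability vector $\pi$, put
\[
F=\frac1N\sum_iF_i,\qquad F_\pi=\sum_i\pi_iF_i .
\]
The intended objective is $F$. In the convergence bounds, each $F_i$ is bounded below and has an $L$-Lipschitz gradient. Stochastic gradients are unbiased and satisfy $\|\nabla f(x;z)\|^2\le V$.

\subsection{Training with an LRU Cache}
At the start of epoch $t$, agent $i$ takes $K$ SGD steps of size $\eta$ on $f(x;z)+\frac\rho2\|x-x_i(t)\|^2$, where $\eta\rho\le1$. It shares the result $\tilde x_i(t)$ during the epoch. Aggregation has the form
\begin{equation}\label{e:agg}
x_i(t)=\sum_j\sum_{s<t}W(i,t;j,s)\,\tilde x_j(s),
\end{equation}
with nonnegative weights summing to one. Training starts in epoch $0$, with contacts and caches in steady state and all models equal to $x_0$.

Under LRU, a copy is stamped with the time at which it left its owner. An agent's own model is always current. Two agents who meet pool their caches, keep the latest copy from each owner, and retain the $C$ freshest. At the end of an epoch, each cached model receives weight $1/C$.

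\begin{remark}
This is the algorithm of~\cite{source} with equal sample sizes, and with ties within an epoch broken by exact time. That algorithm also discards models once they are $\tau_{\max}$ epochs old. We take $\tau_{\max}=\infty$ unless stated otherwise. Capacity is also the binding constraint in its default experiment, where about $90$ models compete for $10$ slots~\cite[Table 2]{source}.
\end{remark}

\section{Convergence Analysis}
We start with general mobility and general cache rules.

\begin{definition}[Regular Weights]
The array $W$ is regular if it is independent of the losses and data samples, is stationary and ergodic under shifts of the epoch, and satisfies:
\begin{enumerate}
\item[(i)] $W(i,t+1;i,t)$ and all nonzero weights are at least some $\alpha>0$;
\item[(ii)] the digraph with an edge $i\to j$ whenever $i$ uses a model of $j$ with positive probability is strongly connected;
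\item[(iii)] for some $m\ge0$, with positive probability $W(i,t;j,s)=0$ for all $i,j$, $t>m$ and $s<0$.
\end{enumerate}
\end{definition}
Any finite $\tau_{\max}$ gives (iii).

\begin{theorem}\label{t:general}
For regular weights there is a probability vector $\pi$, depending only on the law of $W$, such that for all losses and every agent $i$,
\[
\lim_{\eta\to0}\ \limsup_{T\to\infty}\ \frac1T\sum_{t=0}^{T-1}\E\|\nabla F_\pi(x_i(t))\|^2=0 .
\]
If the law of $W$ is invariant under relabeling the agents, then $\pi$ is uniform.
\end{theorem}

To compute $\pi$ we use the Poisson contact model, which is standard for delay-tolerant networks~\cite{gnk}.

\begin{definition}[Poisson Network]
Each pair $\{i,j\}$ meets at the times of an independent Poisson process of rate $\lambda_{ij}=\lambda_{ji}$. The graph of positive rates is connected.
\end{definition}

\begin{definition}[Exploration Chain]
Give each edge an independent exponential passage time of rate $\lambda_{ij}$. Let $S_C(i)$ consist of the first $C$ agents reached from $i$, including $i$. Equivalently, start from $S=\{i\}$ and repeatedly add $j\notin S$ with probability proportional to $\sum_{k\in S}\lambda_{kj}$. The exploration chain has transition probabilities
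\[
P(i,j)=\frac1C\Pr\big(j\in S_C(i)\big).
\]
\end{definition}

\begin{theorem}\label{t:lru}
For LRU on a Poisson network with $2\le C\le N$, the vector $\pi$ is the stationary law of $P$. For every agent $i$,
\begin{equation}\label{e:rate}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F_\pi(x_i(t))\|^2
\le\bar\tau\left[\frac{F_\pi(x_0)-\inf F_\pi}{\eta KT}+\eta KV\,(L+\rho+2LB)\right].
\end{equation}
Here $\bar\tau=\sum_{i,j}\sum_{t\ge1}\pi_i\,t\,\E W(i,t;j,0)<\infty$ is the mean staleness, and $B<\infty$ depends only on the rates, $C$ and $h$. With a finite staleness limit, the vector of Theorem~\ref{t:general} tends to this $\pi$ as $\tau_{\max}\to\infty$.
\end{theorem}

For $C=N$ the weights are uniform. For $C=2$ the chain is reversible and $\pi_i\propto\sum_j\lambda_{ij}$. From $C=3$ on, models are relayed and reversibility can fail.

\begin{remark}
Theorem 1 of~\cite{source} states a bound of the shape~\eqref{e:rate} for $F$ itself. Its condition on $\rho$ fails at the first local step unless $V=0$, and the conclusion cannot hold in general. If $\pi$ is not uniform, choose $c_j\in[-1,1]$ with $\sum_jc_j=0\ne\sum_j\pi_jc_j$, and let $F_j(x)=2\sqrt{1+x^2}+c_jx$. These losses are convex, and $\nabla F_\pi-\nabla F$ is a nonzero constant.
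\end{remark}

\subsection{Proof Sketch}
Complete proofs of all theorems are in the appendices.

\step{Step 1:} We read~\eqref{e:agg} as a random walk backward in time, called a lineage. Lineages merge, so each local update eventually has the same influence on every agent.

\step{Step 2:} All models stay close to one virtual iterate, which performs SGD with these random influences as weights. Their normalized mean is $\pi$.

\step{Step 3:} Under LRU, one step of a lineage is one step of $P$. Successive steps use disjoint time intervals, which gives $\pi P=\pi$.

\section{Impact of Cache Size and Mobility}

\subsection{Worst-Case Networks}
Very unequal contact rates make bias unsurprising. We therefore consider the class $\mathcal N(N,\Lambda)$ of Poisson networks in which every nonzero rate is at least $1$ and every agent's total rate is at most $\Lambda$. On these networks, pairwise averaging without a cache preserves the uniform mean and contracts disagreement at rate $\Omega(N^{-2})$~\cite{boyd}.

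\begin{theorem}\label{t:worst}
There are absolute constants $A,\Lambda_0,c>0$ with the following properties. Let $3\le C\le N/A$ and $R=(N/C)\ln^2C$.
\begin{enumerate}
\item[(a)] Every network in $\mathcal N(N,\Lambda)$ has $\pi_{\max}/\pi_{\min}\le e^{c_\Lambda R}$, where $c_\Lambda$ depends only on $\Lambda$.
\item[(b)] Some tree in $\mathcal N(N,\Lambda_0)$ has $\pi_{\max}/\pi_{\min}\ge e^{cR}$.
\item[(c)] On that tree there are noiseless quadratic losses on $\mathbb R^2$ with identity Hessians such that $F$ and $F_\pi$ have the same minimizer $x^*$, $\|x_0-x^*\|=1$, and some agent $i$ has
\[
\E\|x_i(t)-x^*\|\ge\tfrac12\qquad\text{for all }t\le e^{cR}.
\]
This holds for every epoch length and all learning rates in $[0,1/(1+\rho)]$, even if they vary across agents and time.
\end{enumerate}
\end{theorem}

Thus $C=3$ already permits exponential bias, while for $C=2$ the ratio is at most $\Lambda$. Even a cache holding $N/A$ models permits bias and training time $N^{\Omega(\log N)}$. By (c), rescaling the learning rates cannot remove the slowdown.

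\subsection{Random Contact Rates}
Next we take a statistically homogeneous road. The rates may, for example, be uniform on $[1,1.01]$.

\begin{theorem}\label{t:road}
Place agents $1,\dots,N$ on a path. Let the rates be i.i.d., with a law whose support is a compact subset of $(0,\infty)$ containing an interval. For each fixed $C\ge3$ there is $\sigma>0$ such that, as $N\to\infty$,
\[
\big(N^{-1/2}\ln\pi_{\lceil uN\rceil}\big)_{0<u\le1}\ \Longrightarrow\ \Big(\sigma\big(\mathcal B_u-\max_{[0,1]}\mathcal B\big)\Big)_{0<u\le1}
\]
in the uniform norm, where $\mathcal B$ is standard Brownian motion. Consequently $\sum_i\pi_i\delta_{i/N}$ converges in law to a point mass whose location has the arcsine distribution.
\end{theorem}

A typical agent has weight $e^{-\Theta(\sqrt N)}$. The whole fleet learns from a vanishing fraction of the road, selected by fluctuations in the contact rates.

\subsection{Home Areas and Grouped Mobility}
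In the \emph{city model}, agent $i$ has a home $u_i$ on a flat torus. The empirical law of the homes converges to a smooth positive density $q$. The rates are
\[
\lambda_{ij}=a(u_i)\,a(u_j)\,\chi\big((u_j-u_i)/\varepsilon\big).
\]
Here $a$ is a smooth positive activity level. The kernel $\chi$ is an even, continuous, compactly supported density with identity covariance and $\chi(0)>0$. The total contact rate at $u$ is asymptotically proportional to $\lambda(u)=a(u)^2q(u)$.

In the \emph{group model}, there is a fixed number of groups with limiting population fractions $q_k>0$. Members of groups $k$ and $l$ meet at rate $\beta_{kl}/N>0$.

Write $H_n=\sum_{k\le n}1/k$ and $H^{(2)}_n=\sum_{k\le n}1/k^2$.

\begin{theorem}\label{t:city}
(a) In the city model, fix $C\ge2$ and let $p$ be the probability density proportional to $q\lambda^{\gamma_C}$, where
\[
\gamma_C=\frac{H_{C-1}^2+H^{(2)}_{C-1}}{H_C-1}-3=\ln C+O(1).
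\]
Then $\lim_{\varepsilon\to0}\limsup_{N\to\infty}\big|\sum_i\pi_i\phi(u_i)-\int\phi\,p\big|=0$ for every continuous $\phi$.

(b) In the group model, let $N\to\infty$ and then $C\to\infty$. The total weights of the groups converge to the normalized left Perron vector of $M_{kl}=\beta_{kl}q_l$. If one group has strictly largest $M_{kk}$, its limiting weight tends to $1$ as the rates between groups tend to $0$.
\end{theorem}

For $C=2,3,10,30$ the exponent is about $1,\ 1.2,\ 1.95,\ 2.78$. With $C=30$, twice the contact rate gives nearly seven times the weight. Together with the last assertion of Theorem~\ref{t:general}, this offers a mechanism for the contrast between the homogeneous and grouped experiments of~\cite{source}. We have not rerun those experiments.

\section{Lottery Cache Update}
Time reversal shows that $j$ can reach $i$ within an epoch exactly as often as $i$ can reach $j$. LRU loses this symmetry because models compete for slots in transit. The following rule assigns the slots in advance. It needs a common random seed and the list of agent identifiers.

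\begin{quote}
\textbf{Lottery Update, epoch $t$.}
\begin{enumerate}
\item Use the seed to draw a uniform set $S_t$ of $C-1$ agents, independently of other epochs. Discard all foreign models and reserve one slot for each member of $S_t$.
\item At each contact, exchange the available models $\tilde x_j(t)$ with $j\in S_t$.
\item At the end of the epoch, fill every empty slot with the agent's own model and average the $C-1$ slots.
\end{enumerate}
\end{quote}

Let $D$ be the maximum over $j$ of the expected time for a message flooded from $j$ to reach everyone. On $\mathcal N(N,\Lambda)$ we have $D\le N$.

\begin{theorem}\label{t:lottery}
On every Poisson network, for all $2\le C\le N$ and $h>0$, Lottery Update satisfies~\eqref{e:rate} with $F_\pi=F$, $\bar\tau=1$ and $B<\infty$. If $h\ge2D$, then $B\le2$, so
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(x_i(t))\|^2\le\frac{F(x_0)-\inf F}{\eta KT}+\eta KV(5L+\rho).
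\]
The time scale $D$ is necessary: for some $j$, under any algorithm, with probability at least $1/2$ some agent has received no information from $j$ by time $D/2$.
\end{theorem}

As long as all selected models reach everyone, the iterates are those of server-based FedProx~\cite{fedprox} with $C-1$ sampled clients.

\section{Related Work}
The analysis in~\cite{source} adapts the asynchronous analysis of Xie et al.~\cite{xie} and concentrates on staleness. Recent work studies pairwise averaging on temporal networks~\cite{badie} and tests freshness weighting experimentally~\cite{fresh}. We know of no earlier determination of the objective induced by a freshest-first cache.

That row-stochastic averaging reweights the objective is classical. Our proof of Theorem~\ref{t:general} uses the virtual iterate of Tsitsiklis, Bertsekas and Athans~\cite{tba}. For i.i.d.\ matrices without delays, Morral, Bianchi and Fort~\cite{mbf} identify the weights as a Perron vector. Several methods correct such weights through auxiliary variables~\cite{frost,liang,bai}. Those works take the asymmetric weights or links as given. Here eviction creates the asymmetry from symmetric contacts, and the main task is to find its size.

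Freshest-first merging also appears in Newscast~\cite{newscast}. The backward exploration of ages is known from work on the age of gossip~\cite{yates,mm}. The generator argument for Theorem~\ref{t:city}(a) follows the treatment of nearest-neighbor graphs in~\cite{ting,hashimoto}, but our neighborhoods are random trees and give a different exponent. Theorem~\ref{t:road} is a localization of Sinai type~\cite{sinai}. Bolthausen and Goldsheid~\cite{bg} extended Sinai's theory to bounded jumps, outside a degenerate class of environments. We give a direct proof for the dependent environment produced by LRU, including nondegeneracy for every $C\ge3$. The lottery adapts ordinary client sampling.

\section{Conclusion \& Future Work}
A freshest-first cache determines whose data are learned. We identified the resulting objective, found its worst-case distortion, and computed it in three natural mobility models. Reserving slots by lottery removes the distortion.

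The explicit formulas require Poisson contacts. For correlated vehicle trajectories we have only Theorem~\ref{t:general}. It is also open whether weak random variation in the rates causes localization on a planar grid.

\appendix
\section{Proofs of Theorems~\ref{t:general} and~\ref{t:lru}}\label{a:conv}

\step{Step 1: Lineages.}
Given $W$, a lineage moves from $(i,t)$ to $(j,s)$ with probability $W(i,t;j,s)$. Let $g^z(j,s)$ be the probability that the lineage from $z$ visits $(j,s)$. With $U_j(s)=x_j(s)-\tilde x_j(s)$, unrolling~\eqref{e:agg} gives
\[
x_i(t)=x_0-\sum_j\sum_{0\le s<t}g^{(i,t)}(j,s)\,U_j(s).
\]
For $s<t$ define
\[
\delta(t,s)=\sup_{z,z'}\sum_j|g^z(j,s)-g^{z'}(j,s)|,\qquad b_t=\sum_{s<t}\delta(t,s),\qquad B=\E b_0,
\]
where $z,z'$ range over points in epochs at least $t$.

\step{Step 2: Merging.}
By ergodicity, each edge in (ii) is available in infinitely many negative epochs. By (i), a lineage can wait at its agent. Hence the probability that every $(i,0)$ has a positive-weight path to $(1,-m')$ tends to one as $m'\to\infty$. For large $m'$, this event and the event in (iii) hold together with positive probability. When they do, call $[-m',m]$ a \emph{merging window}, and use the same name for its shifts.

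No lineage jumps over $[0,m]$ in such a window. Every lineage starting in an epoch at least $0$ therefore visits $(1,-m')$ with probability at least $\alpha^{m+m'}$. Coupling two lineages at these points gives
\begin{equation}\label{e:merge}
\delta(t,s)\le2(1-\alpha^{m+m'})^n
\end{equation}
whenever $(s,t]$ contains $n$ disjoint merging windows. By the ergodic theorem, $n$ grows linearly as $t\to\infty$ or $s\to-\infty$.

Thus $b_t<\infty$ almost surely, and $g^z(j,s)$ has a limit $v_j(s)$ as the epoch of $z$ tends to infinity. The sequence $(v(t),b_t)$ is stationary and ergodic, and $\sum_jv_j(t)\le1$. On the event in (iii), $\sum_j\sum_{s=0}^mv_j(s)\ge1$. We may therefore define
\[
\theta=\sum_j\E v_j(0)>0,\qquad \pi_j=\E v_j(0)/\theta .
\]
Invariance under relabeling makes this vector uniform.

\step{Step 3: Descent.}
Put $\beta=\eta K$. Since $\eta\rho\le1$, the first $k$ local steps move a model by at most $\eta k\sqrt V$. So $\|U_j(t)\|\le\beta\sqrt V$. Given $W$ and the earlier samples, the mean of $U_j(t)$ is within $\frac12(L+\rho)\beta^2\sqrt V$ of $\beta\nabla F_j(x_j(t))$.

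Define $\bar x(0)=x_0$ and $\bar x(t+1)=\bar x(t)-\sum_jv_j(t)U_j(t)$. By Step 1, both $\|x_i(t)-\bar x(t)\|$ and $\|x_i(t)-x_j(t)\|$ are at most $\beta\sqrt V\,b_t$. Smoothness gives
\[
\E F_\pi(\bar x(t+1))\le\E F_\pi(\bar x(t))-\beta\,\E\sum_jv_j(t)\langle\nabla F_\pi(\bar x(t)),\nabla F_j(x_j(t))\rangle+(L+\rho)\beta^2V .
\]
Let $\psi_j=\langle\nabla F_\pi,\nabla F_j\rangle$, so that $\sum_j\pi_j\psi_j=\|\nabla F_\pi\|^2$. Replace both arguments in the inner product by $x_i(t)$ and sum over $t$:
\begin{equation}\label{e:descent}
\frac1T\sum_{t=0}^{T-1}\E\sum_jv_j(t)\psi_j(x_i(t))\le\frac{F_\pi(x_0)-\inf F_\pi}{\beta T}+(L+\rho)\beta V+2V\,\E\min\{1,L\beta b_0\}.
\end{equation}

\step{Step 4: Averaging the weights.}
Cut time into blocks of $n$ epochs. In each block compare $x_i(t)$ with the value of $\bar x$ at the start of the block. The function $\psi_j$ is bounded by $V$ and is $2L\sqrt V$-Lipschitz. Hence, as $T\to\infty$, replacing $v_j(t)$ by $\theta\pi_j$ changes the left side of~\eqref{e:descent} by at most
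\[
4V\,\E\min\{1,L\beta(b_0+n)\}+V\,\E\sum_j\Big|\frac1n\sum_{t=0}^{n-1}v_j(t)-\theta\pi_j\Big| .
\]
Let $\beta\to0$ and then $n\to\infty$. Dominated convergence and the ergodic theorem prove Theorem~\ref{t:general}.

\step{Step 5: Contents of an LRU cache.}
Let $\sigma_{ij}$ be the latest time at which a model could have left $j$ and reached $i$ by the present time. Let $\sigma_{ii}$ be the present time. In steady state, $i$ holds the $C$ owners with largest $\sigma_{ij}$, with these stamps. Indeed, a contact replaces both agents' vectors by their coordinatewise maximum. An owner among the $C$ largest afterwards was among the $C$ largest at the agent that supplied its stamp. So each contact preserves the description.

Read time backward from the end of an epoch. The set $S$ of owners found so far gains $j$ at rate $\sum_{k\in S}\lambda_{kj}$. The cached owners therefore have the law of $S_C(i)$, and $\sum_s\E W(i,t;j,s)=P(i,j)$. Moreover,
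\begin{equation}\label{e:indep}
W(i,t;j,s)\ \text{is determined by the randomness of epochs }s,\dots,t-1 .
\end{equation}
In particular, after averaging over contacts, the agents visited by a lineage form a Markov chain with kernel $P$.

\step{Step 6: Proof of Theorem~\ref{t:lru}.}
Condition (i) holds with $\alpha=1/C$. Condition (ii) holds because the last agent met is cached. An epoch in which everyone reaches everyone gives (iii). Precede such an epoch by epochs with prescribed last contacts along a spanning tree. This produces a merging window from contacts inside the window alone. Disjoint windows of this kind are independent, so~\eqref{e:merge} makes $\E\delta(t,0)$ exponentially small in $t$. Thus $B<\infty$.

Splitting a lineage at its last point in a positive epoch gives
\[
v_j(0)=\sum_{i,\,t>0}v_i(t)W(i,t;j,0),\qquad 1=\sum_{i,j}\ \sum_{s\le0<t}v_i(t)W(i,t;j,s).
\]
The limit defining $v$ passes through these sums, which almost surely have finitely many nonzero weights. By~\eqref{e:indep}, $v(t)$ depends only on epochs $t,t+1,\dots$. It is therefore independent of $W(i,t;\cdot,\cdot)$ and of $x_i(t)$. Taking expectations gives $\pi=\pi P$ and $\theta\bar\tau=1$. The same independence turns~\eqref{e:descent} into~\eqref{e:rate}.

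Finally, the merging windows above work for every $\tau_{\max}\ge1$. So $\E g^{(1,t)}(j,0)\to\E v_j(0)$ uniformly in $\tau_{\max}$. For fixed $t$, the value $g^{(1,t)}(j,0)$ is almost surely unaffected by a sufficiently large $\tau_{\max}$. This proves the last assertion. \qed

\section{Proof of Theorem~\ref{t:worst}}
Let $e(u,v)$ be the probability that the chain $P$, started at $u$, visits $v$ before returning to $u$. Watching the chain on $\{u,v\}$ gives
\begin{equation}\label{e:two}
\pi_u\,e(u,v)=\pi_v\,e(v,u).
\end{equation}
Distances below are graph distances. Let $r(x)\in\{0,\dots,C-1\}$ be the largest radius for which the ball around $x$ has at most $C$ vertices.

\begin{lemma}\label{l:step}
In $\mathcal N(N,\Lambda)$, if $\operatorname{dist}(x,y)\le\max\{1,r(x)/(12\Lambda)\}$, then $P(x,y)\ge1/(4\Lambda C)$.
\end{lemma}
\begin{proof}
A given neighbor is explored first with probability at least $1/\Lambda$. Now suppose $1\le k=\operatorname{dist}(x,y)\le r/(12\Lambda)$, where $r=r(x)$. By Markov's inequality, $y$ is reached by time $2k$ with probability at least $1/2$. Summing over self-avoiding paths with $r+1$ edges, the probability of leaving the ball of radius $r$ by then is at most
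\[
\frac{(2k\Lambda)^{r+1}}{(r+1)!}\le(e/6)^{r+1}\le\frac14 .
\]
So $y\in S_C(x)$ with probability at least $1/4$.
\end{proof}

\subsection{Upper Bound}
Follow a shortest path from an agent of largest weight to one of smallest weight. From $x$, advance by $\max\{1,\lfloor r(x)/(12\Lambda)\rfloor\}\ge(r(x)+1)/(25\Lambda)$ edges, shortening the last step if necessary. Since $\pi_y\ge\pi_xP(x,y)$, each step loses a factor of at most $4\Lambda C$.

Consider the steps whose starting points satisfy $2^k\le r(x)+1<2^{k+1}$. These points are at least $2^k/(25\Lambda)$ apart on a shortest path. Their balls of radius $2^{k+1}$ have more than $C$ vertices each, and no vertex lies in more than $100\Lambda+1$ of them. So there are $O(\Lambda N/C)$ such steps. There are $O(\ln C)$ values of $k$, which proves (a).

\subsection{Lower Bound for Small Caches}
\begin{lemma}\label{l:periodic}
Fix $C\ge3$. On the infinite path with rates of period $C+1$, let $\mu$ be the asymptotic velocity of $P$.
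\begin{enumerate}
\item[(i)] $\mu$ is a rational function of the $C+1$ rates, and is positive for some rates.
\item[(ii)] Suppose $\mu>0$. Let a network with rates bounded below and total rates bounded above contain $n$ consecutive agents of this path, from $u$ on the left to $v$ on the right, attached to any other agents only at $u$. Then $\pi_v/\pi_u\ge c'e^{c'n}$ with $c'>0$ independent of $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The transition probabilities and the stationary law modulo the period are rational in the rates. Hence so is $\mu$.

Let one period consist of a block $X$ of $C-1$ agents followed by agents $y$ and $z$, and let $X'$ be the next block. Give the edges $Xy$, $yz$, $zX'$ the rates $1,\epsilon,2$. Send the rates within blocks to infinity. The limiting explorations are as follows.
\begin{itemize}
\item From $X$, take all of $X$. Then take $y$ with probability $1/3$, or the preceding copy of $z$ with probability $2/3$.
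\item From $y$, take $X$ with probability $1/(1+\epsilon)$. From $z$, take $X'$ with probability $2/(2+\epsilon)$.
\item Otherwise, from $y$ or $z$, take $\{y,z\}$. Then take $C-2$ agents of $X'$ with probability $2/3$, or of $X$ with probability $1/3$.
\end{itemize}
Let $p_+$ be the probability of reaching $X'$ before $X$ from $y$. Let $p_-$ be that of reaching $X$ before $X'$ from $z$. Conditioning on the first step gives
\[
(C-1)p_+=\epsilon\big(1+\tfrac23(C-2)\big)+O(\epsilon^2),\qquad
(C-1)p_-=\tfrac\epsilon2\big(1+\tfrac13(C-2)\big)+O(\epsilon^2).
\]
The successive blocks visited form a nearest-neighbor walk. Its odds of moving right are $p_+/(2p_-)$, which tends to $(2C-1)/(C+1)>1$ as $\epsilon\to0$. Fix a small $\epsilon$. The limiting chain is irreducible modulo the period, so by continuity $\mu>0$ for large finite rates within blocks.

(ii) The Poisson equation modulo the period gives a bounded $\varphi$ such that $x+\varphi(x)$ has mean increment $\mu$. Jumps are shorter than $C$. So for small $\vartheta>0$, the function $e^{-\vartheta(x+\varphi(x))}$ is superharmonic at distance more than $C$ from both ends. From distance $k$ to the right of $u$, the chain therefore comes within $C$ of $u$ before coming within $C$ of $v$ with probability $O(e^{-\vartheta k})$.

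Nearest-neighbor moves have probability bounded below. Taking a large constant number of steps to the right first gives $e(u,v)=\Omega(1)$. An excursion from $v$ makes $O(1)$ expected visits within $C$ of $v$, so $e(v,u)=O(e^{-\vartheta n})$. Apply~\eqref{e:two}.
\end{proof}

\subsection{Lower Bound for Large Caches}
Let $C\ge C_0$, where $C_0$ is a large absolute constant, and give all edges rate $1$. Take a path, called the road, with marked vertices $v_0,\dots,v_n$ spaced $C$ apart. Join each $v_l$ to the root of a balanced binary tree with $C$ vertices, called a \emph{hub}.

Put $p_0=\lceil\ln^2C\rceil$ and $p_{k+1}=\lfloor1.01p_k\rfloor$. For $l<n$ and each $p_k\le C/10$, attach a balanced binary tree with $\lfloor C/\ln^2C\rfloor$ vertices at distance $p_k$ to the right of $v_l$. Call these trees \emph{stones}. The stones between two hubs have $O(C/\ln C)$ vertices in total. All degrees are at most $3$. We allow further attachments at $v_0$ and $v_n$ that preserve this bound.

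Fix $u=v_l$ and $v=v_{l+1}$. We show that
\begin{equation}\label{e:cell}
\pi_v/\pi_u\ge e^{\Omega(\ln^2C)}.
\end{equation}

\step{Step 1: Moving right.}
A vertex $x$ at road position $p$ from $u$, or in a stone attached there, has $r(x)\ge\min\{p,C-p,\lfloor C/4\rfloor\}$. Lemma~\ref{l:step} with $\Lambda=3$ provides the following moves.
\begin{itemize}
\item Go from $u$ to position $p_0$ in $O(\ln\ln C)$ steps, each of probability at least $1/(12C)$.
\item Visit the subsequent stones in order. Every vertex of stone $k+1$ is within $0.01p_k+2\log_2C+2\le p_k/36$ of every vertex of stone $k$ and of its attachment point. So each of these $O(\ln C)$ moves has probability at least $1/(24\ln^2C)$.
\item Go from the last stone to the road vertex $y$ at distance $\lfloor C/100\rfloor$ before $v$. This takes $O(1)$ steps, each of probability at least $1/(12C)$.
\end{itemize}
By symmetry, the exploration from $y$ reaches $v$ before going equally far to the left with probability $1/2$. Hence $P(y,v)\ge1/(2C)$. Altogether $e(u,v)\ge e^{-O(\ln C\ln\ln C)}$.

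\step{Step 2: A hub cuts explorations short.}
Let $\mathcal L$ be the component of $u$ after deleting $v$, and let $\mathcal R_0$ be its complement, including $v$. For an integer $k\le3\sqrt C$, obtain $\mathcal R_k$ by adding the $k$ road vertices just left of $v$.

Let $C^{1/4}\le k\le C^{1/2}$. An exploration from $\mathcal R_k\setminus\mathcal R_0$ must cross more than $2k$ edges to leave $\mathcal R_{3k}$. All $C$ vertices of the hub at $v$ are within $k+\log_2C+1$ edges. Compare these passage times with $3k/2$, using Chernoff's bound and a union bound over the hub. The first $C$ explored vertices then lie in $\mathcal R_{3k}$ except with probability at most $\epsilon=e^{-\Omega(C^{1/4})}$. By memorylessness, the same bound holds for an exploration from $y\in\mathcal R_0$, even conditionally on $v\in S_C(y)$.

\step{Step 3: Moving left.}
Let $\phi(y)$ be the probability of hitting $u$ before $v$ from $y$, with $\phi(v)=0$. Put $m_k=\max_{\mathcal R_k}\phi$. Every entry of $P$ is at most $1/C$, so Step 2 gives
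\[
m_k-m_0\le\frac{3k}{C}(m_{3k}-m_0)+\epsilon\qquad(C^{1/4}\le k\le C^{1/2}).
\]
Start at $k_1=3\lceil C^{1/4}\rceil$ and iterate $\Omega(\ln C)$ times. Each factor is at most $3C^{-1/2}$, so $m_{k_1}-m_0\le\epsilon'=e^{-\Omega(\ln^2C)}$.

Now start in $\mathcal R_0$ and stop at the first step that lands in $\mathcal L\cup\{v\}$. For $y\in\mathcal R_0$ put $\omega=\Pr(v\in S_C(y))$. A step from $y$ lands at $v$ with probability $\omega/C$. It lands in $\mathcal L\cup\{v\}$ with probability at most $\omega$, and outside $\mathcal R_{k_1}$ with probability at most $\omega\epsilon$. The stopping point is therefore $v$ with probability at least $1/C$, and lies outside $\mathcal R_{k_1}$ with probability at most $C\epsilon$. Thus
\[
\max\{m_0,e(v,u)\}\le(1-1/C)(m_0+\epsilon')+C\epsilon .
\]
It follows that $m_0\le C\epsilon'+C^2\epsilon$ and $e(v,u)\le e^{-\Omega(\ln^2C)}$. With Step 1 and~\eqref{e:two}, this proves~\eqref{e:cell}.

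\subsection{Completion of (b) and (c)}
Build an arm with $\lfloor(N-1)/2\rfloor$ agents. For $C<C_0$, use the periodic path of Lemma~\ref{l:periodic}, with rates rescaled to have minimum $1$. Rescaling does not change $P$. For $C\ge C_0$, use the road above with $n=\Omega(N/C)$, padded by a path at $v_n$.

Join the left ends of two copies of the arm to a center $o$ by edges of rate $1$. If $N$ is even, attach one more leaf to $o$. Only finitely many $C$ lie below $C_0$, so these trees belong to $\mathcal N(N,\Lambda_0)$ for an absolute $\Lambda_0$. Adjacent agents have weights within a factor $4\Lambda_0C$. For large $A$, Lemma~\ref{l:periodic}(ii) and~\eqref{e:cell} therefore give $\pi_o\le e^{-\Omega(R)}\pi_{\max}$. This proves (b).

For (c), let $s_i=+1$ on one arm, $s_i=-1$ on the other, and $s_i=0$ elsewhere. Take $F_i(x)=\frac12\|x-(1,s_i)\|^2$ and $x_0=0$. By symmetry, $F$ and $F_\pi$ are both minimized at $x^*=(1,0)$.

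With the stated learning rates, $\tilde x_i(t)$ is a convex combination of $x_i(t)$ and $(1,s_i)$. The linear form $\ell(x)=x^{(1)}-x^{(2)}$ starts at $0$ and stays in $[0,2]$. Local steps on the positive arm do not increase it. So for $i$ on that arm, $\E\ell(x_i(t))$ is at most twice the probability that $P$ leaves the arm within $t$ steps from $i$.

A step from $y$ can leave the arm only if $o\in S_C(y)$. The stationary flow out of the arm is thus at most $\sum_y\pi_y\,CP(y,o)\le C\pi_o$. The arm has weight at least $1/3$. Hence some $i$ on it has $\E\ell(x_i(t))\le1/4$ for all $t\le1/(24C\pi_o)$, and this bound on $t$ is $e^{\Omega(R)}$. Since $\ell(x^*)=1$, we get $\E\|x_i(t)-x^*\|\ge3/(4\sqrt2)>1/2$. \qed

\section{Proof of Theorem~\ref{t:road}}
Jumps of $P$ are shorter than $C$, and the row $P(x,\cdot)$ depends only on rates within distance $C$ of $x$. Nearest-neighbor probabilities are at least some $\alpha>0$. Constants may depend on $C$ and the support of the rates.

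\step{Step 1: Locality.}
We claim that changing the path beyond distance $r$ from $x$ changes $\ln(\pi_{x+1}/\pi_x)$ by $O(e^{-cr})$.

Watch the chain on $I=[x-C,x+C]$. Its stationary law is proportional to $\pi|_I$. Since nearest-neighbor probabilities are bounded below, the logarithm of this law is a Lipschitz function of the kernel of the watched chain. It suffices to show that the law of the point at which an excursion returns to $I$ changes by $O(e^{-cr})$. We treat excursions to the right; the left side is identical.

Let $J=(x+C,x+r-C)$. For $z\in I$, let $\phi_z(y)$ be the probability of leaving $J$ at $z$ from $y$, and put $\phi=\sum_{z\in I}\phi_z$. These functions are harmonic on $J$, vanish to its right, and are unaffected by the change.

Cut $J$ into blocks of $C$ sites, starting from its right end. Suppose $m\le\phi_z/\phi\le M$ on one block. The chain cannot jump over a block, so $\phi_z-m\phi$ and $M\phi-\phi_z$ are nonnegative everywhere to its right. On the next block to the right, each of these two functions, and $\phi$ itself, varies by a factor of at most $\alpha^{-C}$. One of the two is at least $\frac12(M-m)\phi$ at some site of that block. It is therefore at least $\frac12\alpha^{2C}(M-m)\phi$ throughout the block. The oscillation of $\phi_z/\phi$ thus contracts by a constant factor per block, and is $O(e^{-cr})$ on the last block.

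An excursion either returns to $I$ without leaving $J$ on the right, or makes its final entry into $J$ in the last block. The probabilities in the first case are unchanged. In the second case, the return law is a mixture of the laws $(\phi_z(y)/\phi(y))_{z\in I}$ with $y$ in the last block. This proves the claim.

\step{Step 2: Invariance principle.}
Extend the rates to a two-sided i.i.d.\ sequence. By Step 1, $\ln(\pi_{x+1}/\pi_x)$ has a limit $g_x$ as both ends of the path recede. The sequence $g_x$ is stationary and bounded, and its dependence on rates at distance $r$ is uniformly $O(e^{-cr})$. For the path on $1,\dots,N$,
\[
\ln\pi_k-\ln\pi_1=\sum_{x=1}^{k-1}g_x+O(1),
\]
uniformly in $k$, $N$ and the rates. Reflection gives $\E\ln(\pi_N/\pi_1)=0$ for all $N$, so $\E g_0=0$.

We use Gordin's decomposition~\cite{gordin}. Let $\E_x$ integrate out the rates with index greater than $x$. Put
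\[
d_x=\sum_y(\E_xg_y-\E_{x-1}g_y),\qquad
w_x=\sum_{y\ge x}\E_{x-1}g_y-\sum_{y<x}(g_y-\E_{x-1}g_y).
\]
The series converge uniformly, so $d_x$ and $w_x$ are bounded continuous functions of the rates. We have $g_x=d_x+w_x-w_{x+1}$, and the $d_x$ are stationary ergodic martingale differences. By the invariance principle for such differences~\cite{bill}, $N^{-1/2}(\ln\pi_{\lceil uN\rceil}-\ln\pi_1)\Rightarrow\sigma\mathcal B_u$ with $\sigma^2=\E d_0^2$.

\step{Step 3: Nondegeneracy.}
Suppose $\sigma=0$. By continuity, $d_x$ vanishes on every sequence of rates from the support. Then $|\ln(\pi_N/\pi_1)|$ is bounded over all such sequences and all $N$. But a nonzero rational function cannot vanish on an open box. By Lemma~\ref{l:periodic}(i), some periodic sequence from the support has $\mu\ne0$. After reflecting it if necessary, Lemma~\ref{l:periodic}(ii) gives a contradiction.

Since $1/N\le\pi_{\max}\le1$, normalization subtracts the maximum in the limit. Brownian motion on $[0,1]$ has an almost surely unique maximizer, which has the arcsine law. The weight outside any neighborhood of this point tends to zero. \qed

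\section{Proof of Theorem~\ref{t:city}}
\step{Step 1: Many agents.}
Fix $\varepsilon$ and let $N\to\infty$. Excluding at most $C$ explored agents has a vanishing effect. By equicontinuity, the explored homes converge in law, uniformly in the starting home $u$, to the following process. Start with $U_1=u$. Given $U_1,\dots,U_k$, choose a parent $U_j$ with probability proportional to its total rate, which is a constant multiple of $\lambda(U_j)+O(\varepsilon^2)$. Then draw $U_{k+1}$ with density proportional to $a(\cdot)q(\cdot)\chi((\cdot-U_j)/\varepsilon)$.

Write $U_k=u+\varepsilon Z_k$; the $Z_k$ are bounded. Let $\bar Z_k$ and $\Sigma_k$ be the empirical mean and covariance of $Z_1,\dots,Z_k$. Parent $j$ has probability
\[
\tfrac1k\big(1+\varepsilon\langle\nabla\ln\lambda,Z_j-\bar Z_k\rangle\big)+O(\varepsilon^2),
\]
with gradients evaluated at $u$. The displacement from the parent has mean $\varepsilon\nabla\ln(aq)+O(\varepsilon^2)$, and $aq=\sqrt{q\lambda}$. Therefore
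\begin{equation}\label{e:drift}
\E\bar Z_{k+1}-\E\bar Z_k=\frac{\varepsilon}{k+1}\Big(\tfrac12\nabla\ln(q\lambda)+\E\Sigma_k\,\nabla\ln\lambda\Big)+O(\varepsilon^2).
\end{equation}

\step{Step 2: Second moments.}
Up to an error $O(\varepsilon)$, second moments can be computed at $\varepsilon=0$. There parents are uniform and displacements are independent with identity covariance. Write $\E\frac1k\sum_{j\le k}Z_jZ_j^\top=Q_kI$ and $\E\,k^2\bar Z_k\bar Z_k^\top=Y_kI$. Then $Q_1=Y_1=0$, and
\[
Q_{k+1}=Q_k+\frac1{k+1},\qquad Y_{k+1}=\Big(1+\frac2k\Big)Y_k+Q_k+1 .
\]
Induction gives $Q_k=H_k-1$ and $Y_k=k(k-H_k)$. Hence $\E\Sigma_k=\big(\frac{k+1}kH_k-2\big)I$. Sum~\eqref{e:drift} over $k<C$ and use $\sum_{k\le n}H_k/k=\frac12(H_n^2+H_n^{(2)})$. This gives
\[
\E\bar Z_C=\varepsilon\,\frac{H_C-1}2\,\nabla\ln(q\lambda^{\gamma_C})+O(\varepsilon^2).
\]

\step{Step 3: The stationary law.}
Let $P_\varepsilon$ be the limiting kernel from Step 1. For smooth $\psi$, Taylor expansion gives, uniformly on the torus,
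\[
P_\varepsilon\psi-\psi=\varepsilon^2\,\frac{H_C-1}2\;p^{-1}\nabla\cdot(p\nabla\psi)+O(\varepsilon^3).
\]
For smooth $\phi$, the elliptic equation $p^{-1}\nabla\cdot(p\nabla\psi)=\phi-\int\phi\,p$ has a smooth solution. Stationarity gives $\sum_i\pi_i(P\psi-\psi)(u_i)=0$. Hence $\limsup_N|\sum_i\pi_i\phi(u_i)-\int\phi\,p|=O(\varepsilon)$. Uniform approximation extends the limit to continuous $\phi$, proving (a).

\step{Step 4: Groups.}
By symmetry, $P$ induces a Markov chain on groups. As $N\to\infty$, the exploration becomes a branching process in which type $k$ gives birth to type $l$ at rate $M_{kl}$. For a positive matrix $M$, the type frequencies of this process converge almost surely to its normalized left Perron vector, from any starting type~\cite{an}. So every row of the induced kernel converges to that vector as $C\to\infty$, and so does its stationary law.

As the off-diagonal entries vanish, any limit of these Perron vectors is an eigenvector of the diagonal matrix for its largest entry. This proves (b). \qed

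\section{Proof of Theorem~\ref{t:lottery}}
Every lineage moves back exactly one epoch per step, and~\eqref{e:indep} holds. Let $\xi_t$ be the fraction of $S_t$ whose models reach everyone during epoch $t$. Every agent gives weight at least $1/(C-1)$ to each such model. Coupling lineages at these models gives
\[
\delta(t,0)\le2\prod_{s=0}^{t-1}(1-\xi_s).
\]
The $\xi_s$ are i.i.d.\ with positive mean. So the limits $v_j(s)$ exist, $\theta=1$, and $B\le2\sum_{t\ge1}(1-\E\xi_0)^t<\infty$. This replaces Step 2 of Appendix~\ref{a:conv}. Step 3 and the independence argument of Step 6 then give~\eqref{e:rate}, with $\pi$ stationary for the mean weight matrix.

For $i\ne j$, that matrix has entry
\[
\frac1{C-1}\cdot\frac{C-1}N\cdot\Pr(j\text{ reaches }i\text{ within one epoch}).
\]
Reversing time preserves the law of the contacts, so the matrix is symmetric. It is also irreducible, and therefore $\pi$ is uniform. If $h\ge2D$, Markov's inequality gives $\E\xi_0\ge1/2$, and so $B\le2$.

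Finally, let $j$ attain $D$, and let $\omega$ be the probability that flooding from $j$ finishes within time $D/2$. Restarting the flood in successive independent intervals of this length shows that $D\le D/(2\omega)$. Thus $\omega\le1/2$. No algorithm spreads information faster than flooding. \qed

\end{document}
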